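# The Limits of Refinement for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Kim and Reingold showed that refining a calibrated predictor on each of two disjoint groups can only improve the best trade-off between utility and parity. They asked what their analysis implies for groups that overlap. We determine how much of the guarantee survives.

With $k$ overlapping groups, refining on every intersection of at most $r$ groups preserves utility at an additional disparity of at most $(\mathsf B+o(1))/(2r)$. Here $\mathsf B=0.28016\ldots$ is Bernstein's constant from the polynomial approximation of $|x|$. Our main result is a matching lower bound. It holds for selection rates, true positive rates and false positive rates, and against every family of $o(k^{r+1})$ subpopulations. Hence, for large $k$, the number of subpopulations needed to keep the additional disparity below $\varepsilon$ is $k^{(0.14008\ldots+o(1))/\varepsilon}$. Under exact parity, a refinement on $2^{\Omega(k)}$ subpopulations can still destroy a constant amount of utility.

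## 1 Introduction

Risk scores are revised as new data arrive, and those who revise them often do not know how they will be used. A lender may have to equalize selection rates this year and true positive rates the next. It is therefore useful to have a standard for updates that protects every such downstream decision.

Garg, Kim and Reingold [GKR19] supplied one. A calibrated predictor $z'$ *refines* $z$ on a group if, among the members who had score $v$, the new scores average to $v$. When $z'$ refines $z$ on two disjoint groups, every selection policy based on $z$ is matched in utility, disparity and impact by a policy based on $z'$.

Groups defined by race, sex, age or disability are not disjoint. One can restore disjointness by refining on all $2^k$ membership patterns of $k$ groups, but most of these cells are too small to audit. [GKR19] suggested multicalibration [HKRR18] as a route to refinement on overlapping groups, and asked whether their analysis could connect it to subgroup parity [KNRW18]. We study the quantitative form of that question: *on how many subpopulations must an update be a refinement, if it is not to harm fair selection?*

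**Our contributions.** Disparity is measured as in [KNRW18], by the deviation of a group's rate from the overall rate, weighted by the size of the group.

- In Section 3, we show that refinement on the intersections of at most $r$ groups costs at most $(\mathsf B+o(1))/(2r)$ in disparity and nothing in utility. The bound does not depend on $k$.
- In Section 4, we hold the disparity budget $\varepsilon$ fixed and show that the worst-case utility loss is $\Theta(1/(1+r\varepsilon))$. Once $k$ exceeds a constant multiple of $r$, the lower bound applies to every family of subpopulations of the same size.
- In Section 5, we prove that the constant $\mathsf B/2$ is optimal for every family of $o(k^{r+1})$ subpopulations. A bound of $1/(64r)$ persists even if the family is designed with full knowledge of the population and of $z$, provided the groups to be protected are named afterwards.
- In Section 6, we deduce that $(\mathsf B+o(1))/(2r)$ is also the exact amount by which a predictor that is multicalibrated on $r$-wise intersections can understate the disparity needed to reach a given utility.

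### 1.1 Why does overlap matter?

**An update that shuts down lending.** Consider a unit of applicants in which half have the calibrated score $1/4$ and half have the calibrated score $3/4$. We can update it in two ways, in the spirit of [GKR19, Figure 2].

- To *forget*, give everyone the score $1/2$.
- To *sharpen*, give $1$ to the high scorers who will repay, $0$ to the low scorers who will default, and $1/2$ to the rest.

Both updates are calibrated. Forgetting lowers the average score of the high scorers by $1/4$, and sharpening raises it by $1/8$. The low scorers move symmetrically. So one forgotten unit together with two sharpened units is a refinement.

Now take two groups and the following population.

| Cell | Members | Update |
|---|---|---|
| both groups | 1 unit | forget |
| first group only | 2 units | sharpen |
| second group only | 2 units | sharpen |
| neither group | 1 unit, plus mass 12 of sure defaulters with score $0$ | forget the unit |

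Both predictors are calibrated on every cell. The new predictor $z'$ strictly refines $z$ on each group and on each complement.

Suppose the lender breaks even at repayment probability $2/3$. Under $z$, it can select a $1/26$ fraction of every cell, all with score $3/4$. This policy is profitable and satisfies exact demographic parity.

Under $z'$, an applicant who belongs to $n$ groups has score at most $(1+n)/2$. Each group holds $1/6$ of the population, so parity forces $n$ to average $1/3$ among those selected. Their average score is then at most $2/3$. After the update, *no fair policy makes a profit*.

**Polynomials.** Refinement on $r$-wise intersections says that, at each old score, $z'-z$ is uncorrelated with every degree-$r$ polynomial in the group memberships. A policy of lower degree therefore survives the update. Optimal fair policies, however, compare a weighted sum $s$ of memberships with a threshold $c$, and this is not a low-degree operation. We show that the cost of smoothing the comparison is the error of the best polynomial approximation to $|s-c|$. For the lower bounds, we turn certificates of inapproximability into pairs of calibrated predictors.

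**Organization.** Section 2 fixes notation and lists the classical facts we use. Section 3 proves the positive result, and Sections 4 and 5 prove the lower bounds. Section 6 treats multicalibration and the scope of the results.

### 1.2 Related Works

Refinement goes back to Blackwell [Bla53] and to DeGroot and Fienberg [DF81]. We use the formulation of [GKR19]. Tang and Zhang [TZ26] study which refinements can be constructed from given predictors without further outcome data.

The closest later works concern post-processing. Hu, Livni-Navon, Reingold and Yang [HLRY23] obtain predictors that support many constrained optimization problems when the groups form a partition. For overlapping groups, their result must be applied to the $2^k$ cells. Globus-Harris et al. [GGJ+23] handle overlap by requiring calibration on weighted thresholds of the memberships, which is the form that optimal fair classifiers take (see also [YCK20]). They observe that calibration on the groups does not imply this requirement. A related counterexample for thresholds appears in [GKR+22].

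To our knowledge, earlier work gives neither a lower bound against arbitrary families of subpopulations nor the rate attained by intersections of bounded order. The recent lower bounds of [CLNR26, LNR26] concern a different resource, the number of samples.

Several of our tools are borrowed. Replacing halfspaces by polynomials is standard in learning theory [KKMS08]. The weights in Section 4 follow the dual polynomials of [Špa08, BT13]. Lemma 4.2 combines set designs [NW94] with an orthogonality argument of the kind used in [BFJ+94, She11]. The signed measure dual to the approximation of $|x|$ was used for sharp statistical lower bounds by Cai and Low [CL11].

## 2 Preliminaries

**Basic notation.** Individuals are drawn from a probability space $\mathcal X$, and $p^*(x)$ is the probability that $x$ has a positive outcome. We assume $0<\mathbb E[p^*]<1$. A predictor is a function $z:\mathcal X\to[0,1]$ with finitely many values. We write $u_+=\max\{u,0\}$.

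Our examples consist of finitely many divisible blocks of individuals. A *portion* of a block is a subset with the same composition as the block. We specify unnormalized masses and write $\int$ for integration against them.

**Groups and subpopulations.** Let $S_1,\dots,S_k$ be the groups and let $Q=\{-1,1\}^k$. The membership vector $g(x)\in Q$ has $g_i(x)=1$ exactly when $x\in S_i$.

A *cell* is a set $\{g=a\}$. A *subpopulation* is any union of cells, identified with a set $R\subseteq Q$. By convention, every family $\mathcal R$ of subpopulations contains $Q$. The family $\mathcal I_r$ consists of the intersections of at most $r$ groups. Its indicators span the polynomials of degree at most $r$ on $Q$.

**Definition 2.1 (Calibration and refinement [GKR19]).** A predictor $z$ is *calibrated* on $R$ if $\mathbb E[(p^*-z)\mathbf 1\{g\in R,z=v\}]=0$ for all $v$. We say $z'$ *refines* $z$ on $R$ if both are calibrated on $R$ and
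$$\mathbb E[(z'-z)\mathbf 1\{g\in R,\ z=v\}]=0\quad\text{for all }v.$$
These properties hold on a family if they hold on each of its members.

**Selection policies.** A policy $f:[0,1]\times Q\to[0,1]$ selects $x$ with probability $F=f(z(x),g(x))$. For a break-even score $\tau\in[0,1]$, its utility is
$$U^z(f)=\mathbb E[F\,(z-\tau)].$$
We consider three rates $h\in\{\mathrm{SR},\mathrm{TPR},\mathrm{FPR}\}$: the selection rate, the true positive rate and the false positive rate. They correspond to the weights $w(v)=1$, $v$ and $1-v$, respectively, through
$$h^z_S(f)=\mathbb E[Fw(z)\mathbf 1_S]\,/\,\mathbb E[w(z)\mathbf 1_S].$$
The *disparity* on group $i$ is
$$D^z_{h,i}(f)=\frac{\mathbb E[w(z)\mathbf 1_{S_i}]}{\mathbb E[w(z)]}\,\bigl|h^z_{S_i}(f)-h^z_{\mathcal X}(f)\bigr|=\frac{\bigl|\mathbb E[w(z)(F-h^z_{\mathcal X}(f))\,g_i]\bigr|}{2\,\mathbb E[w(z)]}.\tag{1}$$
Up to the normalization by $\mathbb E[w(z)]$, this is the measure of [KNRW18]. Let $\mathrm{OPT}_\varepsilon(z)$ be the largest utility of a policy with $D^z_{\mathrm{SR},i}(f)\le\varepsilon$ for all $i$.

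As in [GKR19], these quantities are computed from the scores. Their *true* counterparts keep $F$ and replace the other occurrences of $z$ by $p^*$. The two agree when $z$ is calibrated on every cell, as all predictors in Sections 4 and 5 will be.

**Definition 2.2 (Safe family).** A family $\mathcal R$ is *$\varepsilon$-safe* for $h$ if the following holds in every population and for every $\tau$. Whenever $z'$ refines $z$ on $\mathcal R$, each policy $f$ has a counterpart $f'$ with
$$U^{z'}(f')\ge U^z(f),\qquad \max_iD^{z'}_{h,i}(f')\le\max_iD^z_{h,i}(f)+\varepsilon .$$
Let $N_h(k,\varepsilon)$ be the smallest size of an $\varepsilon$-safe family.

**Polynomial approximation.** Let $\mathcal E_n(c)$ be the error of the best uniform approximation of $|s-c|$ on $[-1,1]$ by a polynomial of degree at most $n$. Norms and orthogonality of functions on finite sets refer to counting measure. We use five classical facts; see [Che66] for the first three.

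- **(F1) Alternation.** The error of the best degree-$n$ approximation to a continuous function attains its maximum modulus, with alternating signs, at $n+2$ points.
- **(F2) Divided differences.** For $s_0<\dots<s_{n+1}$, the weights $1/\prod_{i\ne j}(s_j-s_i)$ alternate in sign and are orthogonal to all polynomials of degree at most $n$.
- **(F3) Jackson's and Bernstein's inequalities.** A fixed $C^2$ function on $[-1,1]$ is within $O(n^{-2})$ of a polynomial of degree at most $n$. A polynomial $P$ of degree at most $n$ with $|P|\le1$ on $[-1,1]$ has $|P'(0)|\le n$.
- **(F4) Bernstein's limit** [Ber14, Ber38]; see also [Tot06]. For fixed $|c|<1$, we have $n\,\mathcal E_n(c)\to\mathsf B\sqrt{1-c^2}$. The constant is $\mathsf B=0.28016\ldots$ [VC85].
- **(F5) Symmetrization** [MP69]. Let $\psi$ be a function on the possible values of the mean (or any fixed multiple of the sum) of $a\in\{-1,1\}^t$. Its *spread* divides each value of $\psi$ evenly among the corresponding points $a$. If $\psi$ is orthogonal to univariate polynomials of degree at most $n$, then its spread is orthogonal to polynomials of degree at most $n$ on the cube.

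Set $\delta_r=\sup_{|c|<1}\mathcal E_r(c)$. Then
$$r\,\delta_r\to\mathsf B.\tag{2}$$
To see this, note that $\mathcal E_r(c)=\mathcal E_r(-c)$ is the error of approximating $|s|$ on $[-1-c,1-c]$. If $0\le c_0\le c\le c_0+\eta$, this interval lies inside $1+\eta$ times the interval for $c_0$. Hence $\mathcal E_r(c)\le(1+\eta)\mathcal E_r(c_0)$. Now apply (F4) to the finitely many multiples $c_0$ of $\eta$ in $[0,1)$, and let $\eta\to0$.

## 3 What refining on intersections guarantees

We begin with the positive result that our lower bounds will match.

**Theorem 3.1.** *Let $r\ge2$, and suppose $z'$ refines $z$ on $\mathcal I_r$. For every policy $f$ there is a policy $f'$ such that $U^{z'}(f')=U^z(f)$ and, for all three rates $h$ and all $i$,*
$$D^{z'}_{h,i}(f')\le D^z_{h,i}(f)+\delta_r/2 .$$

In particular, $\mathcal I_r$ is $(\delta_r/2)$-safe. A lender whose disparity budget $\varepsilon$ is fixed can multiply $f'$ by $\varepsilon/(\varepsilon+\delta_r/2)$, which scales utility and disparity alike. Since $0\le\mathrm{OPT}_\varepsilon(z)\le1$, this gives
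$$\mathrm{OPT}_\varepsilon(z)-\mathrm{OPT}_\varepsilon(z')\le\frac{\delta_r}{\delta_r+2\varepsilon}=O\!\left(\frac1{1+r\varepsilon}\right).\tag{3}$$

The proof replaces $f$ by a polynomial. That polynomial must take values in $[0,1]$, and the first lemma shows that this restriction costs nothing.

**Lemma 3.2.** *For $r\ge2$ and $c\in\mathbb R$, there is a polynomial $\pi$ of degree at most $r-1$ such that, for all $s\in[-1,1]$,*
$$0\le\pi(s)\le1\qquad\text{and}\qquad (s-c)_+\le\pi(s)(s-c)+\delta_r .$$

**Lemma 3.3.** *Let $r\ge 2$, let $g$ have any distribution on $Q$, and let $\phi:Q\to[0,1]$. There is a polynomial $\tilde\phi:Q\to[0,1]$ of degree at most $r-1$ with $\mathbb E[\tilde\phi]=\mathbb E[\phi]$ and $|\mathbb E[(\tilde\phi-\phi)g_i]|\le\delta_r$ for all $i$.*

**Proofs.** We prove the two lemmas and then the theorem.

*Proof of Lemma 3.2.* If $|c|\ge1$, a constant works. Let $|c|<1$, and let $P$ be the best degree-$r$ approximation of $|s-c|$. Put $\rho(s)=P(s)-|s-c|$ and $\mathcal E=\mathcal E_r(c)>0$. We will show that
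$$P(c)=\mathcal E\qquad\text{and}\qquad|P(s)-P(c)|\le|s-c|\ \text{ on }[-1,1].\tag{4}$$
Given (4), the polynomial $\pi(s)=\frac12\bigl(1+\frac{P(s)-P(c)}{s-c}\bigr)$ takes values in $[0,1]$, and
$$(s-c)_+-\pi(s)(s-c)=\tfrac12(\mathcal E-\rho(s))\le\mathcal E\le\delta_r .$$

Fix $r+2\ge4$ alternation points. A concave function cannot take the values $\mathcal E,-\mathcal E,\mathcal E$ in this order, so $P$ is not affine. Thus $P''$ has at most $r-2$ zeros.

Suppose $p$ alternation points lie in $(-1,c)$ and $q$ lie in $(c,1)$. At the former $P'=-1$, and at the latter $P'=1$. Let $s_L$ be the largest of the former, or $-1$ if $p=0$. Let $s_R$ be the smallest of the latter, or $1$ if $q=0$. By Rolle's theorem, $P''$ has at least $(p-1)_++(q-1)_+$ zeros outside $[s_L,s_R]$.

*First, $c$ is an alternation point.* Otherwise $p+q\ge r$. The zero count then forces $p,q\ge1$ and leaves no zero of $P''$ in $[s_L,s_R]$. So $P'$ increases strictly from $-1$ to $1$ on that interval. Hence $\rho$ increases strictly on $[s_L,c]$ and decreases strictly on $[c,s_R]$. But $s_L$ and $s_R$ are consecutive alternation points, so $\rho=\mathcal E$ at one of them. This gives $\rho(c)>\mathcal E$, a contradiction.

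The derivative of $\rho$ jumps down at $c$, so $c$ is not a local minimum. Therefore $P(c)=\rho(c)=\mathcal E$. Since $c$ is a maximum of $\rho$, we get $P'(c)\ge-1$ and $P(s)-P(c)\le|s-c|$.

*Second, $P'\ge-1$ on $[c,s_R]$.* Suppose instead that $P'(s_0)<-1$ at some point of this interval. Then $P''<0$ somewhere in $(c,s_0)$.

- If $q\ge1$, then $P'(s_R)=1$, so $P''>0$ somewhere in $(s_0,s_R)$.
- If $p\ge1$, then $\rho'(s_L)=0$ and $\rho(s_L)=-\mathcal E<\rho(c)$, so $P''>0$ somewhere in $(s_L,c)$.

Each of these cases adds a zero inside $(s_L,s_R)$. In total $P''$ has at least $p+q\ge r-1$ zeros, a contradiction.

It follows that $P(s)-P(c)\ge-(s-c)$ on $[c,s_R]$. For $s>s_R$ we have $\rho(s)\ge-\mathcal E=\rho(s_R)$, so $P(s)\ge P(s_R)$ and the inequality persists. Reflecting $s$ and $c$ handles $s<c$. This proves (4). ∎

*Proof of Lemma 3.3.* Let $\mathcal K$ be the set of vectors $(\mathbb E[\tilde\phi],\mathbb E[\tilde\phi\, g])$, where $\tilde\phi:Q\to[0,1]$ ranges over polynomials of degree at most $r-1$. This set is compact and convex.

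Suppose $(\mathbb E[\phi],\mathbb E[\phi\, g])$ lies outside $\mathcal K+(\{0\}\times[-\delta_r,\delta_r]^k)$. By separation, there are $b\in\mathbb R^k$ and $c\in\mathbb R$ such that, for every such $\tilde\phi$,
$$\mathbb E[\phi\,(b\cdot g-c)]>\mathbb E[\tilde\phi\,(b\cdot g-c)]+\delta_r\|b\|_1.$$
The constant $\tilde\phi=\mathbb E[\phi]$ rules out $b=0$, so we may rescale to $\|b\|_1=1$. Then $\tilde\phi=\pi(b\cdot g)$, with $\pi$ from Lemma 3.2, violates the inequality. ∎

*Proof of Theorem 3.1.* For each score $v$, apply Lemma 3.3 to $f(v,\cdot)$ and the distribution of $g$ given $z=v$. Call the result $\tilde f(v,\cdot)$, and write $\tilde F=\tilde f(z,g)$. For any function $w$,
$$\mathbb E[w(z)(\tilde F-F)]=0,\qquad|\mathbb E[w(z)(\tilde F-F)g_i]|\le\delta_r\,\mathbb E|w(z)|.$$
So $\tilde f$ has the same utility and overall rates as $f$. By (1), each of its disparities exceeds that of $f$ by at most $\delta_r/2$.

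Refinement on $\mathcal I_r$ gives $\mathbb E[(z'-z)P(z,g)]=0$ whenever each $P(v,\cdot)$ has degree at most $r$. Define
$$f'(v,a)=\mathbb E[\tilde F\mid z'=v,\ g=a].$$
For affine $w$ and $\chi\in\{1,g_1,\dots,g_k\}$, we obtain
$$\mathbb E[f'(z',g)w(z')\chi]=\mathbb E[\tilde Fw(z')\chi]=\mathbb E[\tilde Fw(z)\chi],\qquad\mathbb E[w(z')\chi]=\mathbb E[w(z)\chi].\tag{5}$$
These expectations determine the utility and all the disparities. Thus $f'$ performs under $z'$ exactly as $\tilde f$ does under $z$. ∎

## 4 The utility that a refinement can destroy

We now show that (3) is tight, and that no other choice of subpopulations avoids the loss.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $k\ge Cr$ and $0\le\varepsilon\le1/14$, and let $\mathcal R$ be any family with $|\mathcal R|\le|\mathcal I_r|$. Then there are a population and predictors $z,z'$, both calibrated on every cell, such that $z'$ refines $z$ on $\mathcal R$ and, for $\tau=1/2$,*
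$$\mathrm{OPT}_\varepsilon(z)-\mathrm{OPT}_\varepsilon(z')\ge\frac1{500\,(1+28r\varepsilon)}.$$

Take $\varepsilon=0$ and $r=\lfloor k/C\rfloor$, and note that $|\mathcal I_r|\ge2^r$. It follows that $2^{\Omega(k)}$ subpopulations are needed to keep the loss below $1/500$. For exact parity, refining every cell is therefore optimal up to the constant in the exponent.

### 4.1 Hiding an update from a family

We encode an update by a function $d:Q\to\mathbb R$ that describes how scores move in each cell. Call $d$ *invisible* to $\mathcal R$ if $\sum_{a\in R}d(a)=0$ for every $R\in\mathcal R$.

Given a function $d_0$ on $\{-1,1\}^t$ and a $t$-element set $V\subseteq[k]$, its *lift* is $d_V(a)=2^{t-k}d_0(a_V)$.

**Lemma 4.2.** *Let $1\le n\le t\le k$, and let $d_0$ be orthogonal to all polynomials of degree less than $n$. For every family $\mathcal R$, there are a $t$-element set $V$ and a function $d$ invisible to $\mathcal R$ with*
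$$\|d-d_V\|_1\le2^t\,\|d_0\|_1\sqrt{|\mathcal R|\,(t/k)^n}.$$

*Proof.* Take a maximal collection $\mathcal V$ of $t$-element sets whose pairwise intersections have fewer than $n$ elements. At most $\binom tn\binom{k-n}{t-n}$ sets meet a given one in $n$ or more elements. Hence
$$|\mathcal V|\ge\frac{\binom kt}{\binom tn\binom{k-n}{t-n}}=\frac{\binom kn}{\binom tn^2}\ge2^{-t}(k/t)^n.$$

The Fourier expansion of $d_V$ involves only subsets of $V$ with at least $n$ elements. So the functions $d_V$, for $V\in\mathcal V$, are pairwise orthogonal. Each has squared norm $2^{t-k}\|d_0\|_2^2$.

Let $\Pi$ be the orthogonal projection onto the span of the indicators of $\mathcal R$. Its trace is at most $|\mathcal R|$, so some $V\in\mathcal V$ satisfies
$$\|\Pi d_V\|_2^2\le\frac{|\mathcal R|}{|\mathcal V|}\,2^{t-k}\|d_0\|_2^2.$$
Set $d=d_V-\Pi d_V$. The bound follows from $\|\Pi d_V\|_1^2\le2^k\|\Pi d_V\|_2^2$ and $\|d_0\|_2\le\|d_0\|_1$. ∎

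### 4.2 Forgetting where it matters

The construction forgets in cells where the optimal policy uses the scores. It compensates in cells where the parity constraints already dictate the decision.

*Proof of Theorem 4.1.*

**The weights.** Put $t=4r$, and let
$$A(u)=\prod_{i=1}^r\bigl(u^2-(2i-1)^2\bigr),\qquad H(u)=u(u^2-4)A(u).$$
The polynomial $H$ has $2r+3$ simple integer roots in $[-t/2,t/2]$. Set $\psi(j)=H'(0)/H'(j)$ at these roots and $\psi(j)=0$ elsewhere. Then $\psi$ is even and $\psi(0)=1$. By (F2), it is orthogonal to polynomials of degree at most $2r+1$.

Since $|A(2)/A(0)|=(2r+1)/(2r-1)$, we have $|\psi(\pm2)|\le1/2$. At an odd root $j$, there is an $l\in\{0,\dots,2r-1\}$ with
$$|A'(j)|=2^{2r-1}\,l!\,(2r-1-l)!\ge(2r)!!\,(2r-2)!!\ge((2r-1)!!)^2=|A(0)|.$$
The last inequality uses $(2i)^2\ge(2i-1)(2i+1)$. Thus $|j\psi(j)|\le4/|j^2-4|$. The sum of $4/(j^2-4)$ over odd $j\ge3$ telescopes to $4/3$, so
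$$\sum_j|j\psi(j)|\le2\left(1+\tfrac43+\tfrac43\right)=\tfrac{22}3,\qquad\|\psi\|_1\le\tfrac{25}3.\tag{6}$$

Let $d_0$ be the spread of $\psi$, viewing $j$ as half the sum of $t$ coordinates. Apply Lemma 4.2 with $n=2r$ and $|\mathcal R|\le(ek/r)^r$. We obtain a set $V$ and an invisible function $d=d_V+\zeta$ with
$$\|\zeta\|_1\le9\cdot16^r(16e/C)^{r/2}\le1/(4t^2),$$
provided $C$ is large enough. From now on, $j(a)=\frac12\sum_{i\in V}a_i$.

Let $G$ be the group generated by a cyclic shift of the coordinates in $V$, the negation of all coordinates in $V$, and the negation of all other coordinates. It has at most $4t$ elements. Define
$$\mu(a)=2|d_V(a)|+2\sum_{\sigma\in G}|\zeta(\sigma a)|.$$
Then $\mu$ is $G$-invariant and $\mu\ge2|d|$. By (6), $\sum_a\mu(a)\le17$ and $\sum_a\mu(a)|j(a)|\le16$.

**The population.** Let $J=\max\{1,\lceil7t\varepsilon\rceil\}$, so that $J\le t/2$. Write scores in the rescaled form $\hat v=J(2v-1)$. Cell $a$ receives mass $\mu(a)$ of *ordinary* individuals, composed as follows.

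| Fraction | $\hat z$ | $\hat p^*$ | $\hat z'$ if forgotten | $\hat z'$ if sharpened |
|---|---|---|---|---|
| $3/8$ | $1/2$ | $1$ | $0$ | $1$ |
| $1/8$ | $1/2$ | $-1$ | $0$ | $0$ |
| $1/8$ | $-1/2$ | $1$ | $0$ | $0$ |
| $3/8$ | $-1/2$ | $-1$ | $0$ | $-1$ |

We add two blocks of *anchors*, each of mass $16$. The first has $z=p^*=1$ and is uniform on the cells with $j=J$. The second has $z=p^*=0$ and is uniform on the cells with $j=-J$. Every anchor has $\hat z=j$. The total mass is $M\le50$. The distribution of $g$ is $G$-invariant, so $\mathbb E[g_i]=0$ for all $i$.

**The update.** If $d(a)>0$, forget an ordinary portion of mass $d(a)$ in cell $a$. If $d(a)<0$, sharpen an ordinary portion of mass $2|d(a)|$. Everyone else keeps their score.

The table shows that both predictors are calibrated on every cell. It also gives, for either sign of $d(a)$,
$$\int(\hat z'-\hat z)\,\mathbf 1\{g=a,\ \hat z=\pm\tfrac12\}=\mp\,d(a)/4 .$$
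Since $d$ is invisible, $z'$ refines $z$ on $\mathcal R$.

**The loss.** Let $f$ select the ordinary individuals with $\hat z>j$, reject the anchors with score $0$, and select the anchors with score $1$ with probability $\theta$. Then
$$\int Fj=16J\theta-\tfrac12\sum_a\mu(a)|j(a)|.$$
This is at most $0$ when $\theta=0$, and at least $8J\ge Mt\varepsilon$ when $\theta=1$. Choose $\theta$ so that $\mathbb E[Fj]=t\varepsilon$.

By symmetry, $\mathbb E[Fg_i]$ equals $2\varepsilon$ for $i\in V$ and $0$ otherwise. So $f$ meets the disparity budget, and
$$2J\,U^z(f)=\mathbb E[F(\hat z-j)]+\mathbb E[Fj]=\mathbb E[(\hat z-j)_+]+t\varepsilon.$$
Any policy $f'$ that meets the budget under $z'$ has $\mathbb E[f'(z',g)\,j]\le t\varepsilon$. Therefore
$$2J\,U^{z'}(f')\le\mathbb E[(\hat z'-j)_+]+t\varepsilon.$$

We compare the two right-hand sides cell by cell. Anchors contribute zero to both. Among the ordinary individuals of a cell, $\hat z$ and $\hat z'$ lie in $[-1,1]$ and have mean zero. Hence cells with $|j|\ge1$ contribute equally to both.

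When $j=0$, a unit of mass contributes $1/4$ originally, $0$ if forgotten, and $3/8$ if sharpened. So cell $a$ loses $d(a)/4$. We conclude that
$$\mathrm{OPT}_\varepsilon(z)-\mathrm{OPT}_\varepsilon(z')\ge\frac1{8JM}\sum_{a:\,j(a)=0}d(a)\ge\frac{1-\|\zeta\|_1}{400J}\ge\frac1{500J}.$$
Finally, $J\le1+28r\varepsilon$. ∎

The `merge` procedure of [GKR19] does not repair this example. Within a cell, the only joint level sets of $(z,z')$ on which $z'$ is biased are $\{\hat z=\pm\frac12,\ \hat z'=0\}$. On these, $\int(\hat p^*-\hat z')=\pm d(a)/4$. The biases cancel on every $R\in\mathcal R$, so merging $z'$ with $z$ on $R$ returns $z'$.

## 5 The exact price in disparity

We now prove our main result, which matches Theorem 3.1 including its constant.

Fix $\tau=1/2$. We say that an update from $z$ to $z'$ *forces disparity $\gamma$* on a set of groups $W\subseteq[k]$ if some policy $f$ has the following two properties.

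1. $D^z_{h,i}(f)=0$ for all three rates $h$ and all $i\in W$.
2. Every $f'$ with $U^{z'}(f')\ge U^z(f)$ has $\max_{i\in W}D^{z'}_{h,i}(f')>\gamma$, for each of the three rates.

So the lender satisfied all three parity notions before the update, and afterwards cannot satisfy any of them at the same utility.

**Theorem 5.1.** *For every $\eta\in(0,1)$ and all sufficiently large $r$, there is $\alpha>0$ such that the following holds for all sufficiently large $k$. For every family with $|\mathcal R|\le\alpha k^{r+1}$, there are a population and predictors $z,z'$, both calibrated on every cell, such that $z'$ refines $z$ on $\mathcal R$ and the update forces disparity $(1-\eta)\mathsf B/(2r)$ on $[k]$.*

Since $|\mathcal I_r|=O(k^r)$, the theorem applies to $\mathcal I_r$ itself. It also shows that intersections are asymptotically the most economical choice.

**Corollary 5.2.** *Fix a rate $h$ and $\eta\in(0,1)$. For all sufficiently small $\varepsilon>0$, and all $k$ sufficiently large in terms of $\varepsilon$,*
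$$k^{(1-\eta)\mathsf B/(2\varepsilon)}\le N_h(k,\varepsilon)\le k^{(1+\eta)\mathsf B/(2\varepsilon)}.$$

In Theorem 5.1, the population is chosen after the family. One might hope to do much better by studying the population first. This cannot change the order of the exponent if a regulator later decides which groups to protect.

**Theorem 5.3.** *For every $r\ge3$ there is $\alpha>0$ such that, for every $k\ge8r^2$, there are a population and a predictor $z$, calibrated on every cell, with the following property. For every family with $|\mathcal R|\le\alpha k^{r+1}$, some predictor $z'$, calibrated on every cell, refines $z$ on $\mathcal R$ and forces disparity $1/(64r)$ on some set of $8r^2$ groups.*

Theorem 3.1 holds group by group, so it supplies an upper bound of the same order in this setting.

### 5.1 From invisible functions to harmful updates

Both theorems rest on one construction.

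**Lemma 5.4.** *Let $V\subseteq[k]$ have size $t$, and let $s(a)=\frac1t\sum_{i\in V}a_i$. Let $\mu$ be a probability distribution on $Q$ with full support. Assume that $\mu$ is invariant under permuting the coordinates in $V$ and under negating all other coordinates. Let $d$ be invisible to $\mathcal R$, and put*
$$\kappa=\|\mu s\|_1,\qquad\Gamma=\tfrac12\bigl(\|\mu s\|_1-\|\mu s-d\|_1\bigr).$$
*For every $0\le\gamma<\Gamma/(2+16\kappa)$, there are a population and predictors $z,z'$, both calibrated on every cell, such that $z'$ refines $z$ on $\mathcal R$ and the update forces disparity $\gamma$ on $[k]$.*

*If $\mu$ is uniform, the same holds with $V$ in place of $[k]$, for a population and predictor $z$ that depend only on $k$ and $t$.*

*Proof.*

**The population.** Let $\kappa^+=\sum_a\mu(a)(s(a))_+$ and $\kappa^-=\sum_a\mu(a)(-s(a))_+$. Then $\kappa=\kappa^++\kappa^->0$. We use six blocks.

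| Block | Score $z$ | Mass | Memberships |
|---|---|---|---|
| middle | $1/2$ | $1$ | distributed as $\mu$ |
| reserve | $1/4$ | $\kappa$ | uniform on $Q$ |
| anchor | $3/4$ | $2\kappa^-$ | uniform on $\{s=1\}$ |
| anchor | $1$ | $\kappa^-$ | uniform on $\{s=-1\}$ |
| anchor | $1/4$ | $2\kappa^+$ | uniform on $\{s=-1\}$ |
| anchor | $0$ | $\kappa^+$ | uniform on $\{s=1\}$ |

In each cell, a quarter of the reserve are *repayers*, with $p^*=1$. The rest of the reserve are *defaulters*, with $p^*=0$. Everyone else has $p^*=z$. The total mass is $M=1+4\kappa$.

**The fair policy.** Let $f$ select all scores above $1/2$ and reject all scores below $1/2$. At score $1/2$, it selects exactly when $s<0$. From the table,
$$\int Fs=-\kappa^-+2\kappa^--\kappa^-=0,\qquad\int Fzs=-\tfrac12\kappa^-+\tfrac32\kappa^--\kappa^-=0,$$
$$\int(1-F)s=\kappa^+-2\kappa^++\kappa^+=0,\qquad\int(1-F)zs=\tfrac12\kappa^+-\tfrac12\kappa^+=0.$$
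By permutation symmetry, we may replace $s$ by any $g_i$ with $i\in V$. For $i\notin V$, the same integrals vanish by negation symmetry. Hence, for every affine $w$ and every $i$,
$$\int Fw(z)g_i=\int w(z)g_i=0.\tag{7}$$
So all disparities of $f$ are zero.

**The update.** Let $\lambda>0$ be small. In cell $a$, we form a *pool* that contains the middle block of that cell and has mean outcome
$$\sigma(a)=\tfrac12+\lambda\, d(a)/\mu(a).$$

- If $d(a)\le0$, add to the pool a reserve portion of mass $\lambda|d(a)|/(\sigma(a)-\frac14)$.
- If $d(a)>0$, take a reserve portion of mass $4\lambda d(a)/(1-\sigma(a))$. Add its repayers to the pool, and give its defaulters the score $0$.

In both cases, $\int(p^*-\sigma(a))$ equals $-\lambda d(a)$ over the middle block and $\lambda d(a)$ over the added individuals. So the pool has the stated mean. For small $\lambda$, the reserve is large enough in every cell.

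Give the pool the score $z'=\sigma(a)$, and leave all remaining scores unchanged. Both predictors are calibrated on every cell, so they have the same mean in each cell. The integral of $z'-z$ over $\{g=a,\ z=\frac12\}$ is $\lambda d(a)$. The only other scores that change have $z=\frac14$, so the integral over $\{g=a,\ z=\frac14\}$ is $-\lambda d(a)$. Since $d$ is invisible, $z'$ refines $z$ on $\mathcal R$.

**The forced disparity.** Fix a rate with weight $w$, and let $\omega=w/w(\frac12)$, so that $0\le\omega\le2$. Define
$$\Lambda(v,a)=v-\tfrac12-\lambda\, s(a)\,\omega(v).$$
If $\lambda<1/8$, then $\Lambda$ has the sign of $v-\frac12$ whenever $|v-\frac12|\ge\frac14$. Also $\Lambda(\frac12,a)=-\lambda s(a)$. Thus $F=\mathbf 1\{\Lambda(z,g)>0\}$, and (7) gives
$$M\,U^z(f)=\int\Lambda(z,g)_+.$$

Now replace $z$ by $z'$ in this integral. The anchors contribute the same amount as before. Reserve members contribute nothing under $z$, and nothing under $z'$ unless they are pooled. The middle block contributed $\lambda\sum_a(-\mu s)_+$.

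The pool in cell $a$ has mass $\mu(a)+O(\lambda)$, and on it $\Lambda=\lambda(d/\mu-s)+O(\lambda^2)$. So the pools contribute $\lambda\sum_a(d-\mu s)_++O(\lambda^2)$. Since $Q\in\mathcal R$, we have $\sum_a d(a)=0$. Using $u_+=(u+|u|)/2$, we find
$$\int\Lambda(z',g)_+=M\,U^z(f)-\lambda\Gamma+O(\lambda^2).$$

Let $f'$ satisfy $U^{z'}(f')\ge U^z(f)$, and write $F'=f'(z',g)$. Then
$$M\,U^{z'}(f')-\lambda\int F'\omega(z')\,s=\int F'\Lambda(z',g)\le M\,U^z(f)-\lambda\Gamma+O(\lambda^2).$$
Hence some $i\in V$ has $\int F'\omega(z')g_i\ge\Gamma-O(\lambda)$. The error term does not depend on $f'$.

Because the cell means of $z$ and $z'$ agree, we have $\int\omega(z')g_i=0$ by (7), and $\int\omega(z')=\int\omega(z)\le1+8\kappa$. By (1),
$$D^{z'}_{h,i}(f')\ge\frac{\Gamma-O(\lambda)}{2+16\kappa}.$$
This exceeds $\gamma$ for all three rates once $\lambda$ is small enough.

For the last claim, move the anchors with $s=\pm1$ to the cells $\pm(1,\dots,1)$. When $\mu$ is uniform, the population and $z$ then depend only on $k$ and $t$. Equation (7) still holds for $i\in V$, and the rest of the proof is unchanged. ∎

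### 5.2 Reaching Bernstein's constant

Lemma 5.4 loses a constant factor unless $\kappa$ is small. We therefore need a nearly optimal certificate of inapproximability for $|s|$ that is concentrated near $s=0$.

**Lemma 5.5.** *For every $\eta\in(0,1)$ and all sufficiently large $r$, there are an integer $t>\max\{r,\eta^{-2}\}$ and a function $\psi$ on $\{-1,-1+\frac2t,\dots,1\}$ with the following properties. It is orthogonal to all polynomials of degree at most $r+1$, and*
$$\|\psi\|_1<1,\qquad\sum_s|s\,\psi(s)|\le\eta,\qquad\sum_s\psi(s)|s|\ge(1-\eta)\,\mathsf B/r.$$

*Proof.* Fix $m\ge1$ with $|s|(1-s^2)^m\le\eta$ on $[-1,1]$, and let $n=r+1+2m$.

Let $P$ be the best degree-$n$ approximation of $|s|$. Place the weights of (F2) on $n+2$ of its alternation points, and normalize them to a function $\phi$ with $\|\phi\|_1=1$. With the appropriate overall sign,
$$\sum_s\phi(s)|s|=\sum_s\phi(s)(|s|-P(s))=\mathcal E_n(0).$$
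The weights depend continuously on the points. We may therefore move the points to nearby rationals in $[-1,1]$ and recompute the weights, losing at most $n^{-2}$ in the first sum. Choose a large $t$ whose grid contains these rationals.

Set $\psi=(1-s^2)^m\phi$. The orthogonality and the first two bounds are immediate. For the third, the function $K(s)=|s|\bigl(1-(1-s^2)^m\bigr)$ is $|s|^3$ times a polynomial, and hence is $C^2$. By (F3) and the orthogonality of $\phi$, we have $|\sum_s\phi(s)K(s)|=O_m(n^{-2})$. Thus
$$\sum_s\psi(s)|s|\ge\mathcal E_n(0)-O_m(n^{-2}).$$
By (F4), the right-hand side is $(\mathsf B+o(1))/r$ as $r\to\infty$. ∎

**Proofs of the main results.** We use two simple facts about the quantities in Lemma 5.4. Lifting both $\mu$ and $d$ from $\{-1,1\}^t$ to $Q$ preserves $\kappa$ and $\Gamma$. Perturbing $d$ changes $\Gamma$ by at most half the $\ell_1$ norm of the perturbation.

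*Proof of Theorem 5.1.* Apply Lemma 5.5 with a parameter $\eta_0$ to be fixed below. Let $d_0$ be the spread of $2s\psi(s)$. By (F5), it is orthogonal to polynomials of degree at most $r$.

Let $\mu_0$ be the spread of $2\psi_+$, plus $1-\|\psi\|_1$ times the uniform distribution on $\{-1,1\}^t$. Since $\sum_s\psi(s)=0$, this is a probability distribution. It is permutation-invariant and has full support. Moreover,
$$\kappa\le2\eta_0+t^{-1/2}\le3\eta_0.$$

Where $\psi>0$, the value $d_0$ lies between $0$ and $\mu_0s$, so $|\mu_0s|-|\mu_0s-d_0|=|d_0|$. Where $\psi<0$, we have $d_0s\le0$, and the same difference equals $-|d_0|$. Summing over the cube,
$$\Gamma=\sum_s\psi(s)|s|\ge(1-\eta_0)\,\mathsf B/r.$$

Apply Lemma 4.2 with $n=r+1$. It gives a set $V$ and an invisible $d$ with
$$\|d-d_V\|_1\le2^t\|d_0\|_1\sqrt{\alpha\,t^{r+1}}.$$
This bound does not depend on $k$, and it is at most $\eta_0\mathsf B/r$ for small enough $\alpha$.

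Let $\mu$ be the lift of $\mu_0$ along $V$. Lemma 5.4 now forces any disparity below
$$\frac{(1-2\eta_0)\,\mathsf B}{(2+48\eta_0)\,r}.$$
For $\eta_0=\eta/30$, this exceeds $(1-\eta)\mathsf B/(2r)$. ∎

*Proof of Corollary 5.2.* For the upper bound, take $r=\lfloor(1+\eta)\mathsf B/(2\varepsilon)\rfloor$. By (2) and Theorem 3.1, $\mathcal I_r$ is $\varepsilon$-safe when $\varepsilon$ is small. For large $k$, it has at most $k^r$ members.

For the lower bound, take $r=\lceil(1-\eta)\mathsf B/(2\varepsilon)\rceil$. For small $\varepsilon$, we have $(1-\eta/2)\mathsf B/(2r)>\varepsilon$. By Theorem 5.1 with $\eta/2$, every $\varepsilon$-safe family has more than $\alpha k^{r+1}$ members, and this is at least $k^r$ for large $k$. ∎

*Proof of Theorem 5.3.* Let $t=8r^2$, and let $\mu_0$ be uniform on $\{-1,1\}^t$. The expected absolute value of a sum of $t$ independent signs lies between $\sqrt{t/2}$ [Sza76] and $\sqrt t$. Hence
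$$\frac1{4r}\le\kappa\le\frac1{\sqrt8\,r}.$$

Let $d_0$ minimize $\|\mu_0s-d_0\|_1$ among functions orthogonal to polynomials of degree at most $r$. By linear programming duality, the minimum equals the maximum of $\mathbb E_{\mu_0}[sP]$ over multilinear $P$ of degree at most $r$ with $|P|\le1$ on the cube.

For such $P$, the univariate polynomial $u\mapsto P(u,\dots,u)$ is bounded by $1$ on $[-1,1]$. Its derivative at $0$ is the sum of the linear coefficients of $P$, which equals $t\,\mathbb E_{\mu_0}[sP]$. By (F3), the minimum is therefore at most $r/t=1/(8r)$. This gives $\Gamma\ge1/(16r)$.

As before, Lemma 4.2 with $n=r+1$ and small $\alpha$ gives a set $V$ and an invisible $d$ with $\Gamma\ge0.99/(16r)$. For $r\ge3$ we have $2+16\kappa<3.9$, so $\Gamma/(2+16\kappa)>1/(64r)$. The last claim of Lemma 5.4 finishes the proof, because its population and predictor $z$ do not depend on $\mathcal R$. ∎

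## 6 Discussion

We have measured how far the guarantee of [GKR19] extends beyond disjoint groups. The same results answer their question about multicalibration in a quantitative form.

**Multicalibration and subgroup parity.** Suppose $z$ is calibrated on $\mathcal I_r$, and a lender designs a policy $f$ by trusting the scores. The smoothed policy $\tilde f$ from the proof of Theorem 3.1 depends only on $f$ and the distribution of $(z,g)$, so it requires no outcome data. Calibration gives $\mathbb E[(p^*-z)P(z,g)]=0$ whenever each $P(v,\cdot)$ has degree at most $r$. As in (5), the *true* utility of $\tilde f$ is therefore $U^z(f)$, and its *true* disparities are at most $D^z_{h,i}(f)+\delta_r/2$.

This is asymptotically optimal. In the example of Theorem 5.1, redefine $p^*$ to be $z'$. Then $z$ is calibrated on $\mathcal R$ and promises exact parity at utility $U^z(f)$. Any classifier $F:\mathcal X\to[0,1]$ has the same true statistics as the policy $\mathbb E[F\mid z',g]$. So every classifier that attains the promised utility has true disparity above $(1-\eta)\mathsf B/(2r)$, even if it knows $p^*$.

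**Protecting a known policy.** Our lower bounds concern families chosen before the policy. If $f$ is known in advance, then (5) shows that it suffices to make $z'-z$ orthogonal to the $2k+2$ functions $\chi$ and $F\chi$, for $\chi\in\{1,g_1,\dots,g_k\}$. Conditions of this kind appear in [HLRY23, GGJ+23]. The large families required here are the cost of updating a predictor without knowing its use.

**Scope of the bounds.** We count subpopulations, and we make no claim about samples or running time. Like [GKR19], Theorem 3.1 assumes exact refinement.

Theorems 5.1 and 5.3 require utility to be preserved in full, and the utility at stake in their examples is small. Theorem 4.1 shows that the harm can be large, though its constants are not sharp. For families tailored to the population, the leading constant lies between $1/64$ and $\mathsf B/2$, and we have not determined it.

**Conclusion.** When groups overlap, an update can add information about every group and still make fair selection worse. Refining on $r$-wise intersections reduces the additional disparity to about $0.14/r$. For many groups, no family of comparable size does asymptotically better.
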